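# When not to aggregate: Exponential smoothing of demand with a decreasing spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand over a lead time of $m$ periods can be forecast by applying Single Exponential Smoothing (SES) to the original series, to its non-overlapping $m$-period sums, or to its overlapping $m$-period sums. Analytical comparisons of these approaches have so far concerned low-order ARMA models. We compare their mean squared errors (MSE) without a parametric model. Our main theorem concerns demand with a non-increasing spectral density, which may be non-stationary and contain a linear trend. In the steady state, each aggregated SES forecast of such demand is matched or beaten by the non-aggregated forecast with the same average age of data. For a finite history of such demand, with first-observation initialisation and optimised smoothing constants, aggregation gains at most a factor $1+Cm\log N/N$ once the history length satisfies $N\ge Cm\log N$. Here $C$ is an absolute constant. For arbitrary demand with stationary increments, aggregation multiplies the optimised steady-state MSE by at most $(2m/(m+1))^2$. This constant is sharp, whereas seasonality can make the gain arbitrarily large. Finally, when the variogram is concave, the steady-state dominance of non-aggregation holds for every aggregation level and every horizon.

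**Keywords:** Temporal Aggregation; Exponential Smoothing; Lead-Time Demand; Spectral Density; Finite Demand History

## 1. Introduction

Replenishment decisions require a forecast of total demand over a lead time, while demand is usually recorded over shorter periods. A forecaster may smooth the recorded series and scale up the result. This is the non-aggregation approach (NA). Alternatively, the records may first be summed over windows as long as the lead time, and the sums smoothed. Disjoint windows give non-overlapping aggregation (NOA), and a window that advances one period at a time gives overlapping aggregation (OA).

The usual argument for aggregating is that summation suppresses noise. Smoothing also suppresses noise, however. The question is whether aggregation achieves anything that a different smoothing constant would not.

Rostami-Tabar, Babai and Syntetos (2021) compared the three approaches for Single Exponential Smoothing (SES), ARMA(1,1) demand and a finite history. They derived the mean squared errors (MSE), judged a proof of superiority conditions to be infeasible, and proceeded numerically. They recommend the original series under positive autocorrelation, and aggregation under zero, negative or alternating autocorrelation. Among their open problems are higher-order processes, non-stationary processes, and cut-off points for the length of the history.

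We address these problems through the spectrum of demand. The contribution has four parts. In the first three, the aggregation level equals the horizon $m$.

1) If the spectral density is non-increasing, neither type of aggregation improves on SES in the steady state (Theorem 1). We give the non-aggregated smoothing constant that does at least as well, and it does not depend on the process. It follows that, with optimised constants, there is no steady-state gain for any stationary ARMA(1,1) process (Corollary 2).

2) For every process with stationary increments, aggregation multiplies the optimised steady-state MSE by at most $(2m/(m+1))^2$. The constant is attained, and no bound holds in the other direction (Theorem 2).

3) For a non-increasing spectral density and a history of $N\ge Cm\log N$ periods, the relative gain from aggregation with optimised constants is $O(m\log N/N)$, uniformly over the class (Theorem 4). We also give a cut-off length beyond which the initial forecast is immaterial, for every process with stationary increments (Proposition 1).

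4) If the variogram is concave, no aggregation level improves on SES in the steady state, whatever the horizon (Theorem 3).

Section 2 reviews earlier work and Section 3 derives the MSE expressions. Section 4 compares the approaches in the steady state, and Section 5 treats finite histories. Section 6 concludes. The longer proofs are in the Appendices.

## 2. Research background

For optimal linear forecasts with known parameters, the original series is at least as useful as the aggregated one, because it contains more information. The resulting loss was studied by Amemiya and Wu (1972), Tiao (1972) and Lütkepohl (1987). This argument does not apply to SES, since the three families of SES forecasts are not nested. An exception is the random walk observed with noise, for which SES is itself optimal (Muth, 1960).

In supply chain forecasting, Nikolopoulos et al. (2011) reported empirical gains from non-overlapping aggregation. Rostami-Tabar et al. (2013, 2014) analysed SES under AR(1), MA(1) and ARMA(1,1) demand. Their superiority conditions depend on the process parameters, the aggregation level and the smoothing constants. Rostami-Tabar et al. (2019) considered optimal forecasts for ARMA(1,1) demand. Kourentzes et al. (2017) compared the selection of one aggregation level with the use of several. Babai et al. (2022) review the area.

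Less is known about overlapping aggregation. Boylan and Babai (2016) compared the two types for independent demand. The closest work to ours is Rostami-Tabar et al. (2021), whose three forecasts and initialisation we adopt. They observed that the MSEs can become close for long series, and they pointed to the initial forecast as one source of the gains. Our results confirm that explanation for ARMA(1,1) demand.

We borrow several classical ideas. Matching smoothing methods by the average age of their data is due to Brown (1963). Spithourakis et al. (2014) described aggregation-based forecasting in terms of filters. Lemma 1 is a standard comparison of integrals against monotone weights, and Appendix A uses Wirtinger's inequality (Hardy et al., 1952). Appendix C adapts the comparison of ageing distributions with the exponential distribution from reliability theory (Barlow & Proschan, 1975). To our knowledge, Theorems 1–4 are new.

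## 3. Forecast accuracy for demand with stationary increments

We assume that the increments $\nabla d_t=d_t-d_{t-1}$ of demand are weakly stationary. Normality is not required. There is then a finite measure $\nu$ on $[0,\pi]$ with
$$\mathbb E(\nabla d_t\nabla d_{t+k})=\int\cos(k\omega)\,d\nu(\omega).$$
A linear trend contributes an atom at $\omega=0$.

The target is $D=d_t+\dots+d_{t+m-1}$, with $m\ge2$ unless stated otherwise. Every forecast below has the form
$$F=m\sum_{k\ge1}\mathbb P(X=k)\,d_{t-k}$$
for an auxiliary random variable $X$, the *age* of the data. Put $z=e^{-i\omega}$ and $H(\omega)=\sum_{j=0}^{m-1}z^{-j}-m\,\mathbb Ez^X$. Since $H(0)=0$, the error is a filter of the increments, and
$$MSE=\mathbb E(D-F)^2=\int\frac{|H(\omega)|^2}{|1-z|^2}\,d\nu(\omega).\tag{1}$$
The integrand is extended to $\omega=0$ by continuity.

**Definition.** Demand has *spectral density* $f$ if $d\nu=|1-z|^2f(\omega)\,d\omega$ on $(0,\pi]$. An atom at zero is allowed. Demand has a *decreasing spectrum* if $f$ can be taken non-increasing.

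For stationary demand, $f$ is the usual spectral density. The following processes have a decreasing spectrum:

- independent, identically distributed (i.i.d.) demand;
- ARMA(1,1) demand with non-negative lag-one autocorrelation;
- AR($p$) demand whose autoregressive polynomial is a product of factors $1-\phi_iz$ with $0\le\phi_i<1$;
- ARIMA(0,1,1) demand, and ARIMA(1,1,0) demand with a non-negative coefficient;
- fractionally integrated noise of order in $[0,3/2)$.

The class is closed under independent sums and under the addition of a linear trend.

Let $\alpha,\beta_N,\beta_O\in(0,1]$ be the smoothing constants of NA, NOA and OA. Until Section 5 we work in the *steady state*, that is, with an infinite history. Let $G_\beta$ be geometric on $\{1,2,\dots\}$ with mean $1/\beta$, and let $U_m$ be independent and uniform on $\{1,\dots,m\}$. The three ages are
$$X_{NA}=G_\alpha,\qquad X_{NOA}=U_m+m(G_{\beta_N}-1),\qquad X_{OA}=U_m+G_{\beta_O}-1.\tag{2}$$

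We index each approach by its *span* $A=2\,\mathbb EX-1$. This is the length of the simple moving average with the same average age. Thus
$$\alpha=\frac2{A+1},\qquad\beta_N=\frac{2m}{A+m},\qquad\beta_O=\frac2{A-m+2}.\tag{3}$$
The span ranges over $[1,\infty)$ for NA and over $[m,\infty)$ for NOA and OA. We write $MSE_{NA}(A)$ for the MSE at span $A$, and similarly for the other approaches. A star denotes the infimum over the span. The subscript $TA$ stands for either $NOA$ or $OA$.

The following notation is used throughout:
$$y=\frac\omega2,\quad x=my,\quad s=\sin x,\quad c=\cos x,\quad g=\cot x,\quad\varepsilon=\frac1m,\quad T=\frac Am,\quad\kappa=T-1,$$
$$v=\frac{\cot y}m,\qquad V=v^2+\varepsilon^2=\frac1{m^2\sin^2y},\qquad u=s\sqrt V=\frac{\sin my}{m\sin y}.$$
With primes denoting derivatives in $x$,
$$0\le v\le1/x,\qquad|u|\le1,\qquad v'=-V,\qquad u'=\sqrt V\,(c-vs).\tag{4}$$

For each approach we compute $e=|H|^2\sin^2y$, so that $|H|^2=m^2Ve$. The calculations use
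$$\sum_{j=0}^{m-1}z^{-j}=e^{i(m-1)y}\frac s{\sin y},\qquad1-\rho z=(1-\rho)e^{-iy}\Big(\cos y+i\,\frac{1+\rho}{1-\rho}\sin y\Big).\tag{5}$$
Here and below, $\rho$ is one minus the smoothing constant under discussion.

### 3.1. Accuracy of the non-aggregation approach

Here $\mathbb Ez^X=\alpha z/(1-\rho z)$. By (5), $e^{iy}H\sin y=se^{ix}-1/(v+iT)$. Therefore
$$e_{NA}=\frac{(sv-c)^2+s^2(T+1)^2}{v^2+T^2}.\tag{6}$$

### 3.2. Accuracy of non-overlapping aggregation

Here $H$ is the sum in (5) multiplied by $(1-z^m)/(1-\rho z^m)$. Since $(1+\rho)/(1-\rho)=T$,
$$e_{NOA}=\frac{s^4(T+1)^2}{c^2+T^2s^2}=s^2\,\frac{(T+1)^2}{g^2+T^2}.\tag{7}$$

### 3.3. Accuracy of overlapping aggregation

Put $B=(1+\rho)/(1-\rho)=A-m+1=1+m\kappa$. Now $H$ is the sum in (5) multiplied by
$$R=1-\frac{\beta_Oz^m}{1-\rho z}=1-e^{-2ix}\frac{v+i\varepsilon}{v+i(\kappa+\varepsilon)}.$$
With $Q=v^2+(\kappa+\varepsilon)^2=V+2\kappa\varepsilon+\kappa^2$, this gives
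$$e_{OA}=s^2|R|^2,\qquad|R|^2=\frac{(2sv+\kappa c)^2+(\kappa+2\varepsilon)^2s^2}Q.\tag{8}$$
We also need the polar form $R=1-we^{-i\Theta}$, where
$$\chi=\arctan(B\tan y),\qquad\Theta=(2m-1)y+\chi,\qquad w=\sqrt{\frac VQ}=\frac{\cos\chi}{\cos y}=\frac{\sin\chi}{B\sin y}.\tag{9}$$

## 4. Comparative performance and discussion

### 4.1. Demand with a decreasing spectrum

**Theorem 1.** *Suppose that demand has a decreasing spectrum. Then, in the steady state, for every $m\ge2$ and every $A\ge m$,*
$$MSE_{NA}(A)\le\min\{MSE_{NOA}(A),\,MSE_{OA}(A)\}.$$
*In particular, $MSE^*_{NA}\le\min\{MSE^*_{NOA},MSE^*_{OA}\}$.*

The inequality does not hold frequency by frequency. At the seasonal frequencies $2\pi j/m$ in $(0,\pi]$, both aggregated errors vanish and the non-aggregated error does not. We therefore compare cumulative errors.

**Lemma 1.** *Suppose that two forecasts satisfy $\int_0^\tau|H_1|^2d\omega\le K\int_0^\tau|H_2|^2d\omega$ for all $\tau\in(0,\pi]$. Then $MSE_1\le K\cdot MSE_2$ for all demand with a decreasing spectrum.*

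*Proof.* Almost everywhere, a non-increasing $f\ge0$ is a positive mixture of indicators of intervals $(0,\tau)$. Tonelli's theorem gives the inequality for the part of (1) on $(0,\pi]$. Dividing the hypothesis by $\tau^3$ and letting $\tau\to0$ gives it for the atom at zero. ∎

Appendix A proves Theorem 1 by verifying this hypothesis with $K=1$. The theorem also bounds the gain when the spectrum is not monotone.

**Corollary 1.** *Suppose that demand has a spectral density with $f(\omega_2)\le Kf(\omega_1)$ whenever $\omega_1\le\omega_2$, where $K\ge1$. Then $MSE_{NA}(A)\le K\cdot MSE_{TA}(A)$ in the steady state for all $A\ge m$.*

*Proof.* The function $\bar f(\omega)=\sup_{\omega_2\ge\omega}f(\omega_2)$ is non-increasing, and $f\le\bar f\le Kf$. Apply Theorem 1 to $\bar f$ and use (1). ∎

**Corollary 2.** *For every stationary ARMA(1,1) process and every $m\ge2$, $MSE^*_{NA}\le MSE^*_{TA}$ in the steady state.*

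*Proof.* Let $\phi$ and $\theta$ be the parameters, with $|\phi|<1$, so that $f$ is proportional to $|1-\theta z|^2/|1-\phi z|^2$. The derivative of $f$ with respect to $\cos\omega$ has the sign of $(\phi-\theta)(1-\phi\theta)$. This is also the sign of the lag-one autocovariance $\gamma_1$. If $\gamma_1\ge0$, Theorem 1 applies.

Suppose that $\gamma_1<0$. Since $\gamma_k=\phi^{k-1}\gamma_1$ for $k\ge1$,
$$\operatorname{Cov}(D,F)=m^2\gamma_1\,\mathbb E\phi^{U_m-1}\,\mathbb E\phi^{X-1}.$$
By (2), both expectations are positive. Hence $MSE_{TA}(A)\ge\operatorname{Var}D$ for every $A$. Finally, $MSE_{NA}(A)\to\operatorname{Var}D$ as $A\to\infty$, because the variance of that forecast tends to zero. ∎

With optimised constants, the gains reported for uncorrelated and negatively correlated ARMA(1,1) demand are therefore effects of the finite history.

### 4.2. Arbitrary demand

**Theorem 2.** *Let $m\ge2$ and $C_m=(2m/(m+1))^2$. For all demand with stationary increments and all $A\ge1$, in the steady state,*
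$$MSE_{TA}(\max\{A,m\})\le C_m\,MSE_{NA}(A).$$
*Over this class of processes, and for each type of aggregation,*
$$\sup\frac{MSE^*_{TA}}{MSE^*_{NA}}=C_m,\qquad\sup\frac{MSE^*_{NA}}{MSE^*_{TA}}=\infty.$$

The proof is in Appendix B. The two possible mistakes thus carry different risks. Aggregating unnecessarily multiplies the optimised root MSE by less than two. Failing to aggregate can be arbitrarily costly when demand has both a changing level and a seasonal pattern of period $m$.

### 4.3. Other aggregation levels

One may aggregate at a level $q$ different from the horizon, apply SES, and multiply the forecast by $m/q$. The ages and smoothing constants are then given by (2) and (3) with $q$ in place of $m$.

Let $\eta(j)=\frac12\operatorname{Var}(d_{t+j}-d_t)$ be the variogram. For stationary demand, $\eta$ is concave exactly when the autocovariance is convex on $j\ge0$. Sums of independent white noise, positively correlated AR(1) components and a random walk have a concave variogram.

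**Theorem 3.** *Suppose that demand has stationary increments and that $\eta$ is concave on $\{0,1,2,\dots\}$. Let $m\ge1$, $q\ge2$ and $A\ge q$. In the steady state, the MSE of NA with span $A$ is at most that of NOA or OA with level $q$ and span $A$.*

The proof is in Appendix C. For this class, one is an optimal aggregation level for steady-state SES at every horizon.

## 5. Forecast accuracy for a finite demand history

Suppose now that only $N\ge m$ observations are available. NA smooths these $N$ values, NOA smooths the latest $\lfloor N/m\rfloor$ complete blocks, and OA smooths the $N-m+1$ moving sums. As in Rostami-Tabar et al. (2021), each recursion is initialised at the first value of the series being smoothed. We write $MSE^N(A)$ for the MSE with the constants (3).

**Proposition 1.** *For all demand with stationary increments, each of the three approaches satisfies*
$$\Big|\sqrt{MSE^N(A)}-\sqrt{MSE(A)}\Big|\le\delta\sqrt{MSE(A)},\qquad\delta=(A+2m)\,e^{-2(N-m)/A}.$$

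The proof is in Appendix D. Hence a history of length
$$N\ge m+\frac A2\log\frac{A+2m}{\delta_0}\tag{10}$$
brings the root MSE within a fraction $\delta_0$ of its steady-state value. For example, with $m=4$ and $A=12$, a history of 52 periods gives $\delta<1\%$. For a decreasing spectrum, $A\ge m$ and $\delta<1$, Theorem 1 now gives
$$MSE^N_{NA}(A)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2MSE^N_{TA}(A).\tag{11}$$

The optimal span may be so large that $\delta$ is not small. The next theorem covers all spans.

**Theorem 4.** *There is an absolute constant $C$ with the following property. If demand has a decreasing spectrum, $N\ge m\ge2$ and $N\ge Cm\log N$, then*
$$\inf_AMSE^N_{NA}(A)\le\Big(1+\frac{Cm\log N}N\Big)\inf_AMSE^N_{TA}(A).$$
*For i.i.d. demand and fixed $m$, as $N\to\infty$ through multiples of $m$,*
$$\frac{\inf_AMSE^N_{NA}(A)}{\inf_AMSE^N_{NOA}(A)}=1+\frac{m\log m}{4N}+o(1/N).$$

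The proof is in Appendix E. The second statement shows that the rate is optimal up to the logarithmic factor.

The i.i.d. case illustrates the role of initialisation. Take variance $\sigma^2$, $m=12$ and $N=24$. Formula (E6) gives optimised MSEs of about $20.6\sigma^2$ for NA and exactly $18\sigma^2$ for NOA. The saving of about 12% is in line with the saving of up to 13% reported by Rostami-Tabar et al. (2021). However, $18\sigma^2$ is also the MSE of $m$ times the sample mean of the original series. NA falls short here only because its recursion starts from a single observation.

## 6. Implications, conclusion and future work

For SES forecasts of lead-time demand, with the aggregation level equal to the lead time, the results support the following rules.

- With a decreasing spectrum and a history satisfying (10) for a small $\delta_0$, aggregation has no material advantage. An aggregated forecast can be replaced by a non-aggregated one with
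$$\alpha=\frac{2\beta_N}{2m-(m-1)\beta_N}\qquad\text{or}\qquad\alpha=\frac{2\beta_O}{2+(m-1)\beta_O}.$$
No model has to be estimated for this conversion.
- A steady-state gain requires a spectrum that rises somewhere or has a singular component, as with cycles or seasonality. When there is a density, Corollary 1 bounds the gain by the size of the rise.
- If unmodelled seasonality of period $m$ is suspected, aggregation removes it at a steady-state cost of at most the factor $C_m$.
- If aggregation wins on a short history with a decreasing spectrum, the initial forecast of the non-aggregated approach should be examined.

At equal spans the three steady-state errors have the same mean, so Theorems 1 and 3 also order their variances. For Gaussian demand they therefore order the expectation of every convex cost of the error, including newsvendor cost at any fixed safety stock.

Several questions remain. We have not ranked NOA against OA. The constant in Theorem 4 has not been evaluated, so (11) is the bound to use numerically. Methods with trend or seasonal states, combinations of aggregation levels, and smoothing constants estimated from the data are not covered.

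## Appendix A: Comparison of cumulative errors (proof of Theorem 1)

Fix $A\ge m$, so that $\kappa\ge0$, and put $\Delta=e_{TA}-e_{NA}$. By Lemma 1 it suffices to prove that
$$\mathcal G(x_0)=\int_0^{x_0}\Delta\,V\,dx\ge0\qquad(0\le x_0\le m\pi/2).$$
We establish three facts.

(i) $\mathcal G(m\pi/2)\ge0$.

(ii) On $(0,\pi)$, $\Delta$ is first non-negative and then non-positive.

(iii) $\int_{x_0}^{m\pi/2}\Delta\,V\,dx\le0$ for $\pi\le x_0\le m\pi/2$.

By (i) and (iii), $\mathcal G\ge0$ on $[\pi,m\pi/2]$. By (ii), $\mathcal G\ge\min\{\mathcal G(0),\mathcal G(\pi)\}=0$ on $[0,\pi]$. The theorem follows.

### A.1. Proof of (i)

Let $S=\sum_k\mathbb P(X=k)^2$. Parseval's identity gives $\int_0^\pi|H|^2d\omega=\pi(m+m^2S)$. It therefore suffices to show that
$$S_{NA}=S_{NOA}=1/A\le S_{OA}.\tag{A1}$$
The two equalities follow by summing geometric series.

For OA, let $\Omega$ be the $m\times m$ matrix with entries $\rho^{|i-j|}$. Then $S_{OA}=\mathbf 1^\top\Omega\mathbf 1/(m^2B)$. The usual formula for the inverse of an AR(1) correlation matrix gives
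$$\mathbf 1^\top\Omega^{-1}\mathbf 1=1+(m-1)\frac{(1-\rho)^2}{1-\rho^2}=\frac AB.$$
By the Cauchy–Schwarz inequality, $(\mathbf 1^\top\Omega\mathbf 1)(\mathbf 1^\top\Omega^{-1}\mathbf 1)\ge m^2$. This proves (A1).

### A.2. Proof of (ii) for non-overlapping aggregation

On $(0,\pi)$ the function $v-g$ starts from zero and has derivative $(1-u^2)/s^2>0$. Also, $v$ decreases. Hence
$$\frac{e_{NA}}{s^2}=\frac{(v-g)^2+(T+1)^2}{v^2+T^2}\quad\text{is increasing on }(0,\pi).\tag{A2}$$
By (7) and (A2), $\Delta$ has the sign of
$$(T+1)^2(v+g)-(g^2+T^2)(v-g).$$
Let $x\le\pi/2$. Since $g^2+T^2\le T^2/s^2$, this expression is non-negative whenever $s^2(v+g)\ge v-g$. That inequality holds, because $vs\le u\le1$ and
$$s^2(v+g)-(v-g)=g\,(1+s^2-vsc).$$
Thus
$$e_{NOA}\ge e_{NA}\quad\text{on }(0,\pi/2].\tag{A3}$$
On $[\pi/2,\pi)$ the function $e_{NOA}/s^2$ decreases, by (7). By (A2), so does $\Delta/s^2$. This proves (ii).

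### A.3. Proof of (ii) for overlapping aggregation

In (9), $w\le1$ is non-increasing in $x$, and $\Theta$ is increasing in $x$. Moreover $2x\le\Theta<2x+\pi/2$. We split $(0,\pi)$ into three consecutive ranges according to $\Theta$. The three statements below together give (ii).

**If $\Theta\le\pi$, then $\Delta\ge0$.** Here $x\le\pi/2$. By (A3) it suffices to show that $|R|^2\ge e_{NOA}/s^2$. Fix $x$ and regard $\kappa$ as a variable. Put $\zeta=1+g^2=1/s^2$ and $p=vg$. Expanding (7) and (8) gives
$$|R|^2-\frac{e_{NOA}}{s^2}=\frac{\kappa P(\kappa)}{\zeta Q\,(g^2+T^2)},\qquad P(\kappa)=P_0+P_1\kappa+P_2\kappa^2,$$
where
$$P_0=8V-4\zeta(V-p+\varepsilon),$$
$$P_1=8(p-\varepsilon g^2)+(\zeta-V)(\zeta-4),$$
$$P_2=4(p+\varepsilon)-2\zeta(1+\varepsilon).$$

We use two inequalities:
$$V-p\ge\varepsilon,\qquad p\ge c^2V.\tag{A4}$$
For the first, note that $V-p-\varepsilon=V\,[1-\cos((m-1)y)/u]$ and
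$$u=\frac1m\sum_{j=0}^{m-1}\cos((m-1-2j)y)\ge\cos((m-1)y).$$
The second follows from $p/V=(c/s)\,m\sin y\cos y$ and $m\sin2y\ge\sin2x$. By (A4),
$$P_0\ge8V-8\zeta(V-p)=8\zeta(p-c^2V)\ge0.$$

*Case $P_2\ge0$.* Then $p+\varepsilon\ge\zeta(1+\varepsilon)/2$. Together with (A4) and $|u|\le1$, this gives
$$p-\varepsilon g^2\ge\frac{\zeta(1-\varepsilon)}2\ge\zeta-p-\varepsilon\ge\zeta-V\ge0.$$
Hence $P_1\ge(\zeta-V)(\zeta+4)\ge0$, and so $P(\kappa)\ge0$.

*Case $P_2<0$.* Put $\vartheta=(2m-1)y=2x-y$. The addition formulas give
$$P_2=2\zeta\Big(\frac{\sin\vartheta}{m\sin y}-1\Big),$$
$$\frac{\sin\vartheta}{\sin y}-(m-1)\frac{\cos\vartheta}{\cos y}-m=\frac{2msc}v\,(V-p-\varepsilon)\ge0.\tag{A5}$$
These force $\cos\vartheta<0$, so $\pi/2<\vartheta\le\pi-y$.

As $\kappa$ runs over $[0,\infty)$, $\chi$ increases from $y$ towards $\pi/2$. There is therefore a value $\kappa^*$ at which $\Theta=\pi$, and the given $\kappa$ lies in $[0,\kappa^*]$. At $\kappa^*$ we have $\chi=\pi-\vartheta$, so (9) and (A5) yield
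$$mTw=(B+m-1)w=\frac{\sin\vartheta}{\sin y}-(m-1)\frac{\cos\vartheta}{\cos y}\ge m.$$
At $\kappa^*$, therefore, $|R|^2=(1+w)^2\ge(1+1/T)^2\ge e_{NOA}/s^2$. This means that $\kappa^*P(\kappa^*)\ge0$. Since $P$ is concave and $P(0)\ge0$, we obtain $\kappa P(\kappa)\ge0$ on $[0,\kappa^*]$.

**If $\pi\le\Theta\le3\pi/2$, then $\Delta/s^2$ is decreasing.** Both $w$ and $-\cos\Theta$ are non-negative and non-increasing on this range. Thus $|R|^2=1+w^2-2w\cos\Theta$ is non-increasing, and (A2) applies.

**If $\Theta\ge3\pi/2$, then $\Delta\le0$.** Here $\pi/2<x<\pi$ and $\Theta<5\pi/2$. So $|R|^2\le1+w^2$, $g<0$ and $V\le1/2$. The Cauchy–Schwarz inequality gives $T^2\le(V+\kappa^2)(1/V+1)$, and hence $w^2T^2\le1+V$. It follows that $w^2(v^2+T^2)\le1+2V\le2T+1$. By (A2),
$$|R|^2\le1+\frac{2T+1}{v^2+T^2}\le\frac{e_{NA}}{s^2}.$$

### A.4. Proof of (iii)

There is nothing to prove for $m=2$. Let $m\ge3$ and $x\ge\pi$. Then $v\le1/\pi$ and $V\le(m\sin(\pi/m))^{-2}\le4/27$.

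We have $e_{TA}\le s^2M^2$, where $M=1+1/T$ for NOA and $M=1+w$ for OA. We claim that
$$M^2(v^2+T^2)-(T+1)^2\le\lambda^2v^2,\qquad\lambda=2.6.\tag{A6}$$
Since $M\le2$, this is clear when $MT\le T+1$. The remaining case is OA with $wT>1$. In that case, using $V-\varepsilon\le v^2\le Q$ and maximising the numerator over $\kappa$,
$$0<w^2T^2-1=\frac{2\kappa(V-\varepsilon)-\kappa^2(1-V)}Q\le\frac{2\kappa v^2-\kappa^2(1-V)}Q\le\frac{v^2}{1-V}\le\frac{27}{23}v^2.$$
Positivity also gives $\kappa<2v^2/(1-V)<1/4$. Therefore
$$(MT)^2-(T+1)^2=(w^2T^2-1)\Big(1+\frac{2T}{1+wT}\Big)\le\frac{27}{23}\cdot\frac94\,v^2\le2.7\,v^2.$$
Adding $M^2v^2\le4v^2$ proves (A6).

From (4), (6) and (A6),
$$-\Delta\,V\ge\frac{\Psi}{v^2+T^2},\qquad\Psi=u'^2-\lambda^2v^2u^2=u^2\big[(g-v)^2-\lambda^2v^2\big].$$
The factor $1/(v^2+T^2)$ is positive and increasing. By integration by parts, it suffices to show that $\int_{x_0}^{m\pi/2}\Psi\,dx\ge0$ for all $x_0\ge\pi$. Every such interval of integration is a union of pieces of the following three kinds.

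*Subintervals of $[\pi,5\pi/4]$.* The function $x\cot x$ decreases to $5\pi/4>1+\lambda$ on this interval. So $g\ge(1+\lambda)v$, and $\Psi\ge0$.

*Intervals $[a,b]$ with $b=(j+1)\pi$ and $\max\{j\pi,5\pi/4\}\le a<b$.* Here $u(b)=0$ and $b-a\le3a/5$. Wirtinger's inequality for a function vanishing at one endpoint gives
$$\int_a^bu'^2\ge\Big(\frac\pi{2(b-a)}\Big)^2\int_a^bu^2\ge\Big(\frac{5\pi}{6a}\Big)^2\int_a^bu^2\ge\lambda^2\int_a^bv^2u^2.$$
The last step uses $v\le1/a$ and $5\pi/6>2.6$.

*For odd $m$, subintervals of $[(m-1)\pi/2,\,m\pi/2]$.* With $\xi=\pi/2-y$, we have $g/v=m\tan(m\xi)/\tan\xi\ge m^2>1+\lambda$. So $\Psi\ge0$.

This proves (iii) and Theorem 1. ∎

## Appendix B: Worst-case ratios (proof of Theorem 2)

By (1), it suffices to bound the ratio of the functions $e$ by $C_m=4/(1+\varepsilon)^2$. We may assume $s\ne0$, since otherwise $e_{TA}=0$. We use throughout that $e_{NA}\ge s^2(T+1)^2/(v^2+T^2)$.

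First, for $\kappa\ge0$ and $0<\varepsilon\le1/2$,
$$\frac{1-\varepsilon^2+(1+\kappa)^2}{1+2\kappa\varepsilon+\kappa^2}\le C_m.\tag{B1}$$
After subtracting one from each side and simplifying, this is equivalent to
$$(3+\varepsilon)\kappa^2-2(1-\varepsilon)\kappa+2-2\varepsilon-3\varepsilon^2-\varepsilon^3\ge0.$$
The terms in $\kappa$ sum to at least $-(1-\varepsilon)^2/3$. The left side is thus at least $(5-4\varepsilon-10\varepsilon^2-3\varepsilon^3)/3\ge1/24$, which proves (B1). Taking $\kappa=0$ gives $2-\varepsilon^2\le C_m$.

*Case $A\le m$.* At span $m$, both aggregated approaches have $e=4s^4$. Since $s^2V\le1$, the ratio is at most
$$\frac{4s^2(V-\varepsilon^2+T^2)}{(T+1)^2}\le\frac{4(1-\varepsilon^2+T^2)}{(T+1)^2}.$$
For $T\in[\varepsilon,1]$ the right side first decreases and then increases. Its endpoint values are $C_m$ and $2-\varepsilon^2$.

*Case $A\ge m$, NOA.* The ratio is at most
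$$\frac{s^2(v^2+T^2)}{c^2+T^2s^2}\le\frac{2-\varepsilon^2+(T^2-1)s^2}{1+(T^2-1)s^2}\le2-\varepsilon^2.$$

*Case $A\ge m$, OA.* The numerator in (8) equals $4u^2+4\kappa s(cv+\varepsilon s)+\kappa^2$. This is at most $(\kappa+2|u|)^2\le(T+1)^2$. The ratio is therefore at most
$$\frac{V-\varepsilon^2+T^2}{V+2\kappa\varepsilon+\kappa^2}.$$
This decreases in $V$, so (B1) settles the case $V\ge1$.

For $V\le1$, use $|R|\le1+w$. The square root of the ratio is at most $(1+w)\sqrt{V-\varepsilon^2+T^2}/(T+1)$, which increases in $V$. By (B1), its value at $V=1$ is at most
$$\frac{\sqrt{1-\varepsilon^2+T^2}+\sqrt{C_m}}{T+1}\le\frac{T\sqrt{2-\varepsilon^2}+\sqrt{C_m}}{T+1}\le\sqrt{C_m}.$$

*Sharpness.* For $d_t=t$, each approach has error $m(A+m)/2$. The best spans are $A=1$ for NA and $A=m$ for aggregation. The ratio of the optimised MSEs is $C_m$.

*Unbounded gain.* Add to a random walk an independent sinusoid with frequency $2\pi/m$ and uniform random phase. At this frequency $s=0$, so the aggregated MSEs do not depend on the amplitude. By contrast, $e_{NA}=1/(v^2+T^2)$ there, which is bounded away from zero on bounded sets of spans. The contribution of the random walk to $MSE_{NA}(A)$ tends to infinity with $A$. Hence $MSE^*_{NA}\to\infty$ as the amplitude grows. ∎

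## Appendix C: Concave variograms (proof of Theorem 3)

Let $\tilde X$ be an independent copy of the age $X$, and put $Z=X-\tilde X$. Let $U$ and $\tilde U$ be uniform on $\{0,\dots,m-1\}$, with all these variables independent. Coefficients $a_i$ that sum to zero satisfy $\operatorname{Var}\sum a_id_i=-\sum_{i,j}a_ia_j\eta(|i-j|)$. Therefore
$$m^{-2}\operatorname{Var}(D-F)=2\,\mathbb E\eta(X+U)-\mathbb E\eta(|Z|)-\mathbb E\eta(|U-\tilde U|).\tag{C1}$$
The bias depends on the approach only through $\mathbb EX$, so it suffices to compare (C1).

For $j\ge0$, let $p_j$ denote either $\mathbb P(X>j)$ or $\mathbb P(Z=j)$, and put $r_j=\sum_{l>j}p_l$. We claim that
$$r_j\le\frac{A-1}2\,p_j.\tag{C2}$$
For NA, both sequences are geometric and (C2) is an equality.

At $j=0$, the first sequence has $p_0=1$ and $r_0=\mathbb EX-1=(A-1)/2$. The second has $p_0=S$ and $r_0=(1-S)/2$. By (A1), applied with level $q$, (C2) holds at $j=0$, with equality for NOA.

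For OA, the laws of $X$ and $Z$ are convolutions of log-concave laws. Both sequences $p_j$ are therefore log-concave. Thus $r_j/p_j$ is non-increasing on the support, which proves (C2).

For NOA, (2) shows that both sequences are proportional to the piecewise linear function with value $\rho^i$ at $j=qi$. Equality in (C2) therefore holds at all multiples of $q$. Between consecutive multiples, $p_j$ is linear and non-increasing, so $r_j$ is convex. This proves (C2).

Substituting $p_j=r_{j-1}-r_j$ in (C2) gives
$$r_j\le\Big(\frac{A-1}{A+1}\Big)^jr_0,$$
with equality for NA. Moreover $r_0$ is no larger under aggregation than under NA. Hence, for all $j\ge0$,
$$\mathbb E(X_{TA}-j-1)_+\le\mathbb E(X_{NA}-j-1)_+,\qquad\mathbb P(|Z_{TA}|>j)\le\mathbb P(|Z_{NA}|>j).$$
The means of the ages agree and $\eta$ is concave. The first inequality therefore gives $\mathbb E\eta(X_{NA}+U)\le\mathbb E\eta(X_{TA}+U)$. A non-negative concave sequence is non-decreasing, so the second gives $\mathbb E\eta(|Z_{NA}|)\ge\mathbb E\eta(|Z_{TA}|)$. Substitution in (C1) completes the proof. ∎

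## Appendix D: Effect of the initial forecast (proof of Proposition 1)

Suppose that a recursion is run on $n$ values. The finite-history forecast minus the steady-state forecast equals $\rho^n$ times the steady-state one-step error for the oldest value. For NA this is multiplied by $m$. The one-step error filter is $(1-z)/(1-\rho z)$, applied to the series being smoothed.

We show that the modulus of this difference filter is at most $\delta|H|$ at every frequency. The proposition then follows from (1) and the triangle inequality. We use the fact that the smaller eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace.

*NOA.* The one-step error of the block series is the steady-state error itself, shifted in time. The ratio of the moduli is $\rho^{\lfloor N/m\rfloor}$.

*NA.* By (5), $|1-z|^2/|1-\rho z|^2=(T+\varepsilon)^2/(v^2+T^2)$. The numerator of (6) is a quadratic form in $(s,c)$ with determinant $(T+1)^2$ and trace $v^2+1+(T+1)^2$. The squared ratio is therefore at most
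$$\rho^{2N}\,\frac{v^2+1+(T+1)^2}V\le\rho^{2N}\big[1+m^2+(A+m)^2\big]\le\rho^{2N}(A+2m)^2.$$

*OA.* We may assume $\kappa>0$, since otherwise $\rho=0$. By (5), $\rho^2|1-z|^2/|1-\rho z|^2=\kappa^2/Q$. The squared ratio is $\rho^{2(N-m)}\kappa^2/\mathcal N$, where $\mathcal N$ is the numerator in (8).

For $x\le\pi/2$ we have $\mathcal N\ge\kappa^2$. In general, $\mathcal N$ is a quadratic form with determinant $\kappa^2(\kappa+2\varepsilon)^2$ and trace $4v^2+\kappa^2+(\kappa+2\varepsilon)^2$. For $x\ge\pi/2$ we have $v\le2/\pi$, and so $\kappa^2/\mathcal N\le2+m^2v^2\le m^2$. The ratio is thus at most $m\rho^{N-m}$.

Finally, $(b-1)/(b+1)\le e^{-2/b}$ for $b\ge1$. This gives $\rho\le e^{-2/A}$ for NA and OA, and $\rho\le e^{-2m/A}$ for NOA. All three ratios are at most $\delta$. ∎

## Appendix E: Optimised constants with a finite history (proof of Theorem 4)

Below, $C$ and $a$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. Let $L\ge2$ be an absolute constant, chosen later, and put
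$$A_1=\frac N{3\log N},\qquad A_0=\frac{A_1}L.$$
Assume $N\ge3Lm\log N$. Then $A_0\ge m$, $A_1\ge2m$ and $N\ge4m$.

For $A\le A_1$, Proposition 1 holds with $\delta\le2/N^2$. Aggregated forecasts with these spans are therefore covered by (11).

Fix an aggregated finite-history forecast with $A>A_1$, and put $\ell=\min\{A,N\}\ge LA_0$. Let $H$ be its error filter, and let $H_0$ be the filter of steady-state NA with span $A_0$. Define
$$\Gamma(\tau)=\frac1{m^2}\int_0^\tau|H|^2d\omega,\qquad\Gamma_0(\tau)=\frac1{m^2}\int_0^\tau|H_0|^2d\omega,\qquad I(\tau)=\int_0^\tau u^2\,d\omega.$$
We shall prove that
$$\Gamma_0(\tau)\le(1+Cm/A_0)\,\Gamma(\tau)\qquad(0<\tau\le\pi).\tag{E1}$$
Lemma 1, followed by Proposition 1 at span $A_0$, then gives the first statement of the theorem. The constants in Steps 1–3 do not depend on $L$.

**Step 1: bounds for all $\tau$.** With $U$ as in Appendix C, expanding $|H|^2$ gives
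$$\Gamma(\tau)=I(\tau)-2\,\mathbb E\frac{\sin((X+U)\tau)}{X+U}+\int_0^\tau|\mathbb Ez^X|^2d\omega.$$
The same identity holds for $\Gamma_0$ with its own age. The partial sums of $\sum_j\sin(j\tau)/j$ are bounded by an absolute constant. By Abel summation, non-increasing weights on consecutive integers contribute at most $C$ times the largest weight to the expectation.

Condition on $U$ and, for OA, on the position within the window. The law of $X$ then splits into two parts. One consists of non-increasing weights of size at most $4/A$. The other is the mass on the initial forecast, which lies at ages of at least $N/2$ and contributes at most $2/N$.

For $H_0$, the weights are non-increasing and at most $2/A_0$, and the last integral is at most $\pi/A_0$ by (A1). Hence
$$\Gamma(\tau)\ge I(\tau)-C_1/\ell,\qquad\Gamma_0(\tau)\le I(\tau)+C_1/A_0.\tag{E2}$$

**Step 2: aggregation at low frequencies.** We have $|H|/m=|u|\,|1-\mathbb Ez^J|$, where
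$$J=m\min\{G_{\beta_N},\lfloor N/m\rfloor\}\ \text{ for NOA},\qquad J=m-1+\min\{G_{\beta_O},N-m+1\}\ \text{ for OA}.$$
Now $\mathbb E\min\{G_\beta,n\}\ge(1-e^{-1})\min\{n,1/\beta\}$, $\mathbb EG_\beta^3\le6/\beta^3$ and $J\le N$. It follows that $\mathbb EJ\ge a\ell$ and $\mathbb EJ^3\le C\ell^3$. For a small absolute constant $a_0\le1$ and all $\omega\le a_0/\ell$, therefore,
$$|1-\mathbb Ez^J|\ge\mathbb E\sin(J\omega)\ge\omega\,\mathbb EJ-\omega^3\,\mathbb EJ^3/6\ge a\ell\omega.$$

Also $u\ge0.95$ for $\omega\le1/m$. Thus $\Gamma(\tau)\ge a\ell^2\tau^3$ for $\tau\le a_0/\ell$. By (E2), $\Gamma(\tau)\ge0.4\,\tau$ for $2C_1/\ell\le\tau\le1/m$. The monotonicity of $\Gamma$ covers the range in between. Consequently
$$\Gamma(\tau)\ge a_1\min\{\ell^2\tau^3,\tau\}\qquad(\tau\le1/m).\tag{E3}$$

**Step 3: non-aggregation at low frequencies.** We have $|H_0|/m\le\omega\,\mathbb E(X+U)=\omega(A_0+m)/2\le A_0\omega$. Hence
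$$\Gamma_0(\tau)\le A_0^2\tau^3/3.\tag{E4}$$

For $x\le1/2$ we have $c\ge0.87$ and $vs=u\cos y\ge0.9$, so that $c^2-2vsc\le-1/2$. With $T=A_0/m\ge1$, (6) gives
$$\frac{|H_0|^2}{m^2}-u^2=\frac{V(c^2-2vsc)+(2T+1)u^2}{v^2+T^2}\le-\frac V{2(v^2+T^2)}+\frac3T.$$
By (4), the integral of $V/(v^2+T^2)$ over $(0,x)$ equals $T^{-1}\arctan(T/v)\ge T^{-1}\arctan(Tx)$. Since $d\omega=2\,dx/m$,
$$\Gamma_0(\tau)\le I(\tau)-\frac{\arctan(A_0\tau/2)-3m\tau}{A_0}\qquad(\tau\le1/m).\tag{E5}$$

**Step 4: comparison.** Put
$$a_2=\min\{1,\sqrt{3a_1}\},\qquad a_3=\tfrac16\arctan(a_2/2),\qquad L=\max\{2,\ (3a_1)^{-1/2},\ C_1/(3a_3)\}.$$

- If $\tau\le a_2/A_0$, then (E3) and (E4) give $\Gamma_0\le\Gamma$.
- If $a_2/A_0\le\tau\le a_3/m$, then (E5) and (E2) give $\Gamma_0\le I-3a_3/A_0\le I-C_1/\ell\le\Gamma$.
- If $\tau\ge a_3/m$, then (E3) and monotonicity give $\Gamma\ge a_1a_3^3/m$, while (E2) gives $\Gamma_0-\Gamma\le2C_1/A_0$.

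These three cases prove (E1).

**Independent demand.** For SES with constant $\beta$ on $n$ values, initialised at the first value, the squared weights sum to
$$\psi_n(\beta)=\frac{\beta+2(1-\beta)^{2n-1}}{2-\beta}.$$
For i.i.d. demand with variance $\sigma^2>0$, and $N$ a multiple of $m$,
$$MSE^N_{NA}=m\sigma^2\,[1+m\psi_N(\alpha)],\qquad MSE^N_{NOA}=m\sigma^2\,[1+\psi_{N/m}(\beta_N)].\tag{E6}$$
We have $\psi_n(\beta)\ge\beta/2$ and $\psi_n(\log n/n)=O(\log n/n)$. A minimiser therefore has $\beta=O(\log n/n)$. Uniformly in this range,
$$\psi_n(\beta)=\big(\beta/2+e^{-2n\beta}\big)\big(1+O(\log^2n/n)\big).$$
The first factor is minimised at $e^{-2n\beta}=1/(4n)$. Hence
$$\min_\beta\psi_n(\beta)=\frac{1+\log4n}{4n}+o(1/n).$$
Substituting $n=N$ and $n=N/m$ in (E6) gives the second statement of the theorem. ∎
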